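# On Instance-Optimal Online Learning under Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors with matrix parameters are usually constrained through their singular values. In online learning, the smallest data-dependent regret bound one can hope for is the empirical Rademacher complexity of the observed instances. Foster, Rakhlin and Sridharan (2017) asked when a multiple of this quantity is attainable, what the best multiple is, and when it can be attained efficiently. In this work, we study these questions for all unitarily invariant norms. We give a deterministic polynomial-time reduction that turns any vector learner with an AdaGrad-type guarantee into a matrix learner and loses only a universal constant. As a consequence, a dimension-free multiple of the Rademacher complexity is attainable for matrices if and only if it is attainable for diagonal matrices. We also determine the best multiple for every such norm, up to a universal factor and an additive $\sqrt{\log\log d}$. The additive term disappears for all Schatten and Ky Fan norms, and it is the true order for a weak Schatten norm.

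## 1 Introduction

Many prediction problems, including collaborative filtering and multi-task learning, have a matrix as their parameter. The model class is typically a ball in a norm that depends only on the singular values. For worst-case regret, the standard vector regularizers carry over to such classes (Kakade et al., 2012). Worst-case bounds, however, ignore the structure of the data and can be very pessimistic.

Foster et al. (2017) showed that every regret bound depending only on the instances is at least their empirical Rademacher complexity. They posed three questions: when can regret be bounded by a multiple of this complexity on every sequence, what is the best multiple, and when is the strategy efficient? Their approach uses the UMD constant of the norm. For matrices it gives suboptimal multiples, and it needs Burkholder functions for which they had no efficient construction. Vector algorithms do not transfer directly either. They adapt to the variance of each coordinate, while a sequence of matrices has no fixed coordinates and its important row and column spaces are known only in hindsight.

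In this work, we show that the absence of fixed coordinates costs only a universal constant. We introduce an online procedure that splits the instances, at every scale, into a part of bounded variance and a part of low rank. Using it, we reduce the matrix problem for an arbitrary unitarily invariant norm to a vector problem of logarithmic dimension. The reduction characterizes the norms that admit a dimension-free multiple, and it gives efficient algorithms with multiples of optimal order for all Schatten and Ky Fan norms.

## 2 Related Work

The closest work is Foster et al. (2017). For data measured in the Schatten $p$-norm, they obtain the multiple $O((p^\star)^2)$, where $p^\star=\max\{p,p/(p-1)\}$. For the spectral and nuclear norms they obtain $O(\log^2 d)$. These results are nonconstructive and carry an additive term logarithmic in the horizon. Foster et al. (2018) later gave an efficient variance-adaptive algorithm for the nuclear-norm ball. The underlying martingale estimates are decoupling inequalities, which do not hold in every Banach space (Geiss, 1999; Cox and Veraar, 2011).

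Our results apply to every unitarily invariant norm, are constructive, and have no additive regret term. To our knowledge, no transfer from vectors to matrices was known in this generality.

**Adaptive matrix methods.** Diagonal AdaGrad (Duchi et al., 2011) attains the Rademacher complexity on the cube. Its matrix relatives include Shampoo (Gupta et al., 2018), one-sided Shampoo (Xie et al., 2025; An et al., 2025) and the smoothing methods of Jiang et al. (2026). These apply to online linear optimization, where the parameter is chosen before the instance is seen. We use the supervised protocol of Foster et al. (2017), where the instance is seen first.

**Techniques.** Our splitting procedure is in the spirit of Cuculescu's projections (Cuculescu, 1971) and the noncommutative Gundy decomposition (Parcet and Randrianantoanina, 2006). We analyze it with the Khintchine inequality of Pisier and Ricard (2017); see Cadilhac (2019) for related inequalities in other norms. Our matrix potential combines the trace exponential method (Ahlswede and Winter, 2002) with the intrinsic-dimension device of Minsker (2017). Betting and black-box reductions are standard in parameter-free learning (Orabona and Pál, 2016; Cutkosky and Orabona, 2018). Describing a symmetric norm on dyadic blocks is also classical (Kalton, 1993).

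## 3 Preliminaries

**Notation.** Matrices lie in $\mathbb R^{m\times n}$, and $d=\min\{m,n\}\ge2$. We write $\sigma(X)\in\mathbb R^d$ for the singular values in decreasing order and $\|X\|_{(k)}$ for the sum of the largest $k$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. Projections are orthogonal.

A vector norm is *absolute* if it is invariant under sign changes, and *symmetric* if it is also invariant under permutations. Absolute norms are monotone on nonnegative vectors. The unitarily invariant norms are exactly the norms $\|X\|_\phi=\phi(\sigma(X))$ with $\phi$ symmetric.

The letter $C$ denotes a universal constant that may change between occurrences, and $\asymp$ means equality up to universal factors. The $\epsilon_t$ are independent uniform signs.

### 3.1 Prediction problem

In round $t$, the learner sees $X_t$, predicts $\hat y_t\in\mathbb R$, and receives a convex 1-Lipschitz loss $\ell_t$. It competes with the predictors $X\mapsto\langle W,X\rangle$, where $W$ lies in the dual unit ball of $\|\cdot\|_\phi$. Let $z_t\in[-1,1]$ be minus a subgradient of $\ell_t$ at $\hat y_t$. By convexity, the regret is at most
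$$\mathrm{Reg}_T=\Big\|\sum_{t\le T}z_tX_t\Big\|_\phi-\sum_{t\le T}z_t\hat y_t,$$
with equality for linear losses. The empirical Rademacher complexity is $\mathrm{Rad}=\mathbb E\|\sum_{t\le T}\epsilon_tX_t\|_\phi$.

The *vector problem* is the same game with instances $x_t\in\mathbb R^d$, or equivalently with diagonal matrices. AdaGrad-type bounds for it are stated in terms of the vector $v$ with entries $v_i=(\sum_tx_{t,i}^2)^{1/2}$. The scalar Khintchine inequality and Jensen's inequality give $\phi(v)\le\sqrt2\,\mathrm{Rad}$. We use the following matrix counterpart of $v$.

**Definition 3.1 (Variance profile).** For $1\le k\le d$, let
$$s_k^2=\min_{P,Q}\max\Big\{\Big\|\sum_tPX_tQX_t^\top P\Big\|_{\rm op},\ \Big\|\sum_tQX_t^\top PX_tQ\Big\|_{\rm op}\Big\},$$
where $P$ and $Q$ range over projections of corank less than $k$.

For diagonal instances, $s_k$ is at most the $k$-th largest entry of $v$.

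**Definition 3.2 (Best multiples).** Let $\mathsf D_{\rm mat}(\phi)$ be the infimum of the $D$ for which some learner guarantees $\mathrm{Reg}_T\le D\cdot\mathrm{Rad}$ for all $T$ and all sequences. Define $\mathsf S_{\rm mat}(\phi)$ in the same way with $\phi(s)$ in place of $\mathrm{Rad}$. For the vector problem, define $\mathsf D_{\rm vec}(\phi)$ using $\mathrm{Rad}$ and $\mathsf S_{\rm vec}(\phi)$ using $\phi(v)$.

**Definition 3.3 (Doubling number).** Let $N=N(\phi)$ be the least integer $N\ge2$ such that
$$\phi(x_N,x_{2N},\dots,x_{dN})\le\tfrac12\phi(x)\qquad\text{whenever }x_1\ge\dots\ge x_d\ge0,$$
where $x_i=0$ for $i>d$.

This is a finite-dimensional form of the upper Boyd index. We always have $N\le d+1$.

Finally, let $\mathcal K$ be the set of powers of two in $[1,d]$, and let $\mathcal B_k=\{i:k/2<i\le k\}$. For $u\in\mathbb R^{\mathcal K}$, put $\iota u=\sum_{k\in\mathcal K}u_k\mathbf 1_{\mathcal B_k}$ and $\psi(u)=\phi(\iota u)$. Then $\psi$ is an absolute norm in dimension $\lfloor\log_2d\rfloor+1$.

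**Assumption 3.4 (Vector learner).** We have a learner $\mathcal A$ on $\mathbb R^{\mathcal K}$ whose predictions $\hat a_t$ satisfy, on every sequence,
$$\psi\Big(\sum_tz_tx_t\Big)-\sum_tz_t\hat a_t\le\beta\,\psi(v).$$

Composing with $\iota$ turns any learner with regret at most $\beta\phi(v)$ into such an $\mathcal A$.

### 3.2 Algorithms

The first routine gives every row and column direction a variance budget $\eta^2$. It discards a direction once its budget is spent.

> **Algorithm 1: Variance clipping at level $\eta$**
> 1. Set $U(0)=\eta^2I_m$ and $V(0)=\eta^2I_n$. Let $P(\tau)$ and $Q(\tau)$ be the projections onto the ranges of $U(\tau)$ and $V(\tau)$.
> 2. Given $X_t$, evolve over $\tau\in[t-1,t)$ by
> $$y=PX_tQ,\qquad \dot U=-yy^\top,\qquad \dot V=-y^\top y.$$
> 3. Return $Y_t=\int_{t-1}^ty\,d\tau$ and $\rho(\eta,t)=\max\{\operatorname{corank}P(t),\operatorname{corank}Q(t)\}$.

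The derivatives are supported on the current ranges. Within a round, $U$ and $V$ therefore move linearly, stay positive semidefinite and keep their ranges until one of them loses rank. This happens at most $m+n$ times in the whole run, and each such time is found by an eigenvalue computation.

The second routine converts a matrix sequence into scalar bets. Let $f(x)=e^x-1-x$ for $x\ge0$ and $f(x)=0$ for $x<0$. Let $\widetilde H=\left(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right)$.

> **Algorithm 2: Bettor with parameters $(k,\lambda,\nu)$**
> 1. Set $A_0=0$ and $\mathcal E_0=k+\lambda^2\nu$.
> 2. Given $H_t$, define
> $$A_t(z)=A_{t-1}+\lambda z\widetilde H_t-\tfrac{\lambda^2}2\widetilde H_t^2,\qquad \mathcal E_t(z)=k+\operatorname{tr}f(A_t(z))+\lambda^2\Big(\nu-\sum_{t'\le t}\|H_{t'}\|_{\rm F}^2\Big).$$
> 3. Return $b_t=\big(\sqrt{\mathcal E_t(1)}-\sqrt{\mathcal E_t(-1)}\big)\big/\big(2\sqrt{\mathcal E_{t-1}}\big)$.
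> 4. Given $z_t$, set $A_t=A_t(z_t)$ and $\mathcal E_t=\mathcal E_t(z_t)$.

The learner combines the two routines. Initial zero instances can be skipped, so we assume $X_1\ne0$ and put $\eta_j=2^j\|X_1\|_{\rm op}/d$.

> **Algorithm 3: Matrix learner, round $t$**
>
> **Input:** $N$, $\mathcal A$ and $\lambda=\max\{\beta,\sqrt{\log_2N}\}$.
> 1. For $j\ge0$, obtain $Y_t^j$ and $\rho_j(t)$ from Algorithm 1 at level $\eta_j$. Put $Y_t^{-1}=0$, $\rho_{-1}(t)=d$ and $H_t^j=Y_t^j-Y_t^{j-1}$.
> 2. For integers $k\ge1$, let $l_k(t)$ be the least integer $l\ge0$ such that
> $$\rho_j(t)<kN^{2\max\{l-j,0\}}\quad\text{for all }j\ge-1.\tag{1}$$
> 3. For each $k\in\mathcal K$, put $l=l_k(t)$. For $j=0,\dots,l$, let $e=\mathbf 1[j>l_{2k}(t)]$ and send $H_t^j/(2\eta_j)$ to the bettor labeled $c=(k,l,j,e)$. This bettor has parameters $(k,\lambda,4kN^{2(l-j+1)})$ and returns $b_{t,c}$. Put $x_{t,k}=\sum_{j=0}^l\eta_jb_{t,c}$.
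> 4. Send $x_t$ to $\mathcal A$, receive $\hat a_t$, and predict $\hat y_t=256\,\hat a_t/\lambda$.
> 5. Pass $z_t$ to $\mathcal A$ and to the bettors used in this round.

While $\eta_j^2>\sum_t\|X_t\|_{\rm op}^2$, level $j$ discards nothing, and its state is determined by $\sum_tX_tX_t^\top$ and $\sum_tX_t^\top X_t$. Hence only $J=O(\log(dT\max_t\|X_t\|_{\rm op}/\|X_1\|_{\rm op}))$ levels are needed. Apart from the rank losses, a round costs $O(J\log d)$ eigendecompositions of size $m+n$ and one call to $\mathcal A$. We count operations in exact arithmetic. Neither the horizon nor a bound on the instances is required.

## 4 Regret Analysis

We first analyze the reduction for an arbitrary vector learner and then supply explicit ones. The proofs are in Appendices B and C.

### 4.1 Arbitrary vector learner

**Theorem 4.1.** *Let $\phi$ be any symmetric norm. Under Assumption 3.4, Algorithm 3 satisfies, for every $T$ and every sequence,*
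$$\mathrm{Reg}_T\le C\big(\beta+\sqrt{\log N}\big)\phi(s).$$
*Moreover, $\phi(s)\le C\,\mathrm{Rad}$.*

#### 4.1.1 Comparison with the vector problem

Every vector learner for $\phi$ already pays a factor of order $\sqrt{\log N}$. This gives the following transfer principle.

**Theorem 4.2.** *For every symmetric norm $\phi$,*
$$\mathsf S_{\rm vec}\le\mathsf S_{\rm mat}\le C\,\mathsf S_{\rm vec}\qquad\text{and}\qquad\mathsf D_{\rm vec}\le\mathsf D_{\rm mat}\le C\,\mathsf S_{\rm vec}\le C\,\mathsf D_{\rm vec}^2.$$

Thus, AdaGrad-type bounds pass from vectors to matrices at a universal constant cost. Along any family of unitarily invariant norms, $\mathsf D_{\rm mat}$ stays bounded if and only if $\mathsf D_{\rm vec}$ does.

### 4.2 Explicit vector learners

**Theorem 4.3.** *For every symmetric norm $\phi$,*
$$\tfrac19\sqrt{\log N}\le\mathsf D_{\rm vec}\le\mathsf D_{\rm mat}\le C\big(\sqrt{\log N}+\sqrt{\log\log(2d)}\big).$$
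*Algorithm 3 attains the upper bound with a vector learner that uses one evaluation of $\phi$ and $O(\log d)$ other operations per round.*

**Corollary 4.4.** *The following multiples are optimal and are attained in polynomial time.*

1. **Schatten and Ky Fan norms:** *If $\|X\|_\phi=(\sum_{i\le r}\sigma_i(X)^p)^{1/p}$ with $1\le p<\infty$ and $1\le r\le d$, then*
$$\mathsf D_{\rm mat}\asymp\sqrt{\min\{p+\log(d/r),\ \log d\}}.$$
2. **Weak Schatten norm:** *If $\|X\|_\phi=\max_kk^{-1/2}\|X\|_{(k)}$, then $N\le4$ and*
$$\mathsf D_{\rm mat}\asymp\sqrt{\log\log(2d)}.$$

Therefore, neither term in the upper bound of Theorem 4.3 can be removed.

#### 4.2.1 Comparison with earlier bounds

For Schatten norms, our multiple is $\sqrt{\min\{p,\log d\}}$. Even with the optimal order of the UMD constant (Randrianantoanina, 2002), the theorem of Foster et al. (2017) gives $O(p^\star)$. This is quadratically worse for large $p$ and diverges as $p\to1$.

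For the class $\{W:\|W\|_{\rm op}\le1,\ \|W\|_*\le r\}$, our regret is $O(\sqrt{1+\log(d/r)}\sum_{k\le r}s_k)$. The bound of Foster et al. (2018) has order $rs_1\sqrt{\log(m+n)}$. The one-sided Shampoo bound, which Jiang et al. (2026) report as the best known on the spectral ball, has order $\operatorname{tr}(\sum_tX_tX_t^\top)^{1/2}$.

For example, take the instances $e_1e_i^\top$ and $e_ie_1^\top$ for $2\le i\le d$. Then $s_1=\sqrt{d-1}$ and $s_2=0$. For $r$ proportional to $d$, our bound has order $\sqrt d$, while the other two have orders $d^{3/2}\sqrt{\log d}$ and $d$.

## 5 Conclusions and future directions

We reduced instance-optimal prediction under any unitarily invariant norm to a vector problem of logarithmic dimension. This shows when a dimension-free multiple of the Rademacher complexity is attainable and gives optimal multiples for the standard norms. We did not optimize the universal constants. Two questions remain open in our treatment: whether $\mathsf D_{\rm vec}^2$ can be replaced by $\mathsf D_{\rm vec}$ in the bound on $\mathsf D_{\rm mat}$, and whether an equally general reduction exists for online linear optimization.

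# Appendix

Appendix A collects the lemmas. Appendix B analyzes the reduction, and Appendix C proves the results on best multiples. We use Weyl's inequalities, the Courant–Fischer theorem, Ky Fan dominance and the Golden–Thompson inequality as in Bhatia (1997).

## A Lemmas

**Lemma A.1** (Pisier and Ricard, 2017, case $p=1/2$)**.** *Every finite sequence of matrices has a decomposition $G_t=F_t+F_t'$ into possibly complex matrices such that*
$$\operatorname{tr}\Big(\sum_tF_tF_t^*\Big)^{1/4}+\operatorname{tr}\Big(\sum_tF_t'^*F_t'\Big)^{1/4}\le C\,\mathbb E\sum_i\sigma_i\Big(\sum_t\epsilon_tG_t\Big)^{1/2}.$$

**Lemma A.2.** *Algorithm 1 has the following properties.*

1. *$\sum_tY_tY_t^\top\preceq\eta^2I$ and $\sum_tY_t^\top Y_t\preceq\eta^2I$.*
2. *$P(t)(X_{t'}-Y_{t'})Q(t)=0$ for all $t'\le t$.*
3. *$\rho(\eta,t)$ is nondecreasing in $t$ and at most $d$.*

*Proof.* Since $U,V\succeq0$, both $\int yy^\top$ and $\int y^\top y$ are at most $\eta^2I$. Jensen's inequality on each unit interval gives the first claim. The ranges of $U$ and $V$ only shrink, which gives the second claim and the monotonicity. Finally, $\eta^2\rho(\eta,t)\le\int_0^t\|y\|_{\rm F}^2\le\eta^2d$. ∎

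The next lemma shows that the directions discarded online are essentially as good as the best choice in hindsight.

**Lemma A.3.** *Let $\alpha_k=\sup\{\eta>0:\rho(\eta,T)\ge k\}$, with $\sup\emptyset=0$. Then $s_k\le\alpha_k$ for all $k\le d$, and*
$$\phi(\alpha)\le C\min\{\phi(s),\mathrm{Rad}\}.$$

*Proof.* If $\eta>\alpha_k$, then $P(T)$ and $Q(T)$ have corank less than $k$. Using them in Definition 3.1 and applying Lemma A.2 gives $s_k\le\eta$. Hence $s_k\le\alpha_k$.

**Step 1: restriction to $k$ discarded directions.** Suppose $\rho(\eta,T)\ge k$. By transposing and rescaling, assume $\operatorname{corank}P(T)\ge k$ and $\eta=1$. The projections $P(\tau)$ are nested, so they are simultaneously diagonalizable. We can thus choose a rank-$k$ projection $\Pi\preceq I-P(T)$ that commutes with all of them. Put
$$G_t=\Pi X_t,\qquad g(\tau)=\Pi y(\tau)=P(\tau)G_tQ(\tau)\quad\text{for }\tau\in[t-1,t).$$
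Then
$$\int_0^T\|g\|_{\rm F}^2=\operatorname{tr}\big(\Pi(I-U(T))\big)=k,\qquad\int_0^Tgg^\top\preceq I,\qquad\int_0^Tg^\top g\preceq I.$$
Decompose $G_t$ by Lemma A.1, and let $R=\sum_tF_tF_t^*$ and $R'=\sum_tF_t'^*F_t'$.

**Step 2: a determinant potential.** We work over $\mathbb C$. For positive definite $S$, let $S_P$ be its compression to the range of $P$, and extend $S_P^{-1}$ by zero. The formula
$$x^*S_P^{-1}x=\max_{u\in\operatorname{ran}P}\big(2\operatorname{Re}u^*x-u^*Su\big)$$
shows that $S_P^{-1}\preceq S^{-1}$.

Let $S(\tau)=I+\int_0^\tau gg^\top$, so that $I\preceq S\preceq2I$. With $P=P(\tau)$, define
$$\Psi=\log\det(S+R)_P-\log\det S_P,\qquad E=(S+R)_P^{-1},\qquad K=S_P^{-1}-E.$$
We have $K\succeq0$, $E\preceq(I+R)^{-1}$ and $\frac12P\preceq K+E\preceq I$.

The potential equals $\sum_i\log(1+\mu_i)$, where the $\mu_i\ge0$ are the generalized eigenvalues of $(R,S)$ on the range of $P$. It is nonnegative, and by Courant–Fischer it does not increase when that range shrinks. Between such events, $\dot\Psi=-\operatorname{tr}(Kgg^\top)$. Hence
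$$\int_0^T\operatorname{tr}(Kgg^\top)\le\Psi(0)=\log\det(I+R).$$
Define $K'$ and $E'$ in the same way from $g^\top g$, $Q$ and $R'$. Since $g=PgQ$,
$$\tfrac14\|g\|_{\rm F}^2\le\operatorname{tr}\big((K+E)g(K'+E')g^\top\big)\le\operatorname{tr}(Kgg^\top)+\operatorname{tr}(K'g^\top g)+\operatorname{tr}(EgE'g^\top).$$
Since $E=PEP$, $E'=QE'Q$ and $E,E'\preceq I$, the last term equals
$$\|E^{1/2}G_tE'^{1/2}\|_{\rm F}^2\le2\operatorname{tr}\big((I+R)^{-1}F_tF_t^*\big)+2\operatorname{tr}\big((I+R')^{-1}F_t'^*F_t'\big).$$
Integrating, and using $\frac u{1+u}\le\log(1+u)\le4u^{1/4}$, we obtain $k/4\le12(\operatorname{tr}R^{1/4}+\operatorname{tr}R'^{1/4})$. Let $Z=\sum_t\epsilon_tX_t$. After undoing the scaling, Lemma A.1 gives
$$\sqrt\eta\le\frac Ck\sum_{i\le k}\mathbb E\,\sigma_i(\Pi Z)^{1/2}.\tag{2}$$

**Step 3: two bounds on the right side.** Let $\bar\sigma=\mathbb E\sigma(Z)$. By Jensen's inequality, $\mathbb E\sigma_i(\Pi Z)^{1/2}\le\bar\sigma_i^{1/2}$ and $\phi(\bar\sigma)\le\mathrm{Rad}$.

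Alternatively, let $h=\lceil i/3\rceil$, and let $P,Q$ attain $s_h$. The matrix $Z-PZQ$ has rank at most $2h-2$, and $i\ge3h-2$. Therefore
$$\sigma_i(\Pi Z)\le\sigma_h(\Pi PZQ)\le h^{-1/2}\|\Pi PZQ\|_{\rm F}.$$
Since $\mathbb E\|\Pi PZQ\|_{\rm F}^2\le ks_h^2$, we get $\mathbb E\sigma_i(\Pi Z)^{1/2}\le(k/h)^{1/4}s_h^{1/2}$.

Thus, for both $x=\bar\sigma$ and $x=s$, inequality (2) and Cauchy–Schwarz give
$$\alpha_k\le C\Big(\frac1k\sum_{h\le k}(k/h)^{1/4}\sqrt{x_h}\Big)^2\le C\Big(\frac1k\sum_{h\le k}(k/h)^{3/4}\Big)\sum_{h\le k}\frac{h^{1/4}}{k^{5/4}}x_h.$$
The last factor in parentheses is at most 4. The matrix with entries $h^{1/4}k^{-5/4}\mathbf 1[h\le k]$ has row sums at most 1 and column sums at most 5. Doubly substochastic matrices contract every symmetric norm, so $\phi(\alpha)\le C\phi(x)$. ∎

**Lemma A.4.** *Suppose $\sum_tH_tH_t^\top\preceq I$, $\sum_tH_t^\top H_t\preceq I$ and $\sum_t\|H_t\|_{\rm F}^2\le\nu$. For $k\le d$ and all $z_t\in[-1,1]$, Algorithm 2 satisfies*
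$$\frac\lambda k\Big\|\sum_tz_tH_t\Big\|_{(k)}+\sum_tb_t^2\le2\sum_tz_tb_t+\frac{\lambda^2}2+\log\Big(2+\frac{2\lambda^2\nu}k\Big).$$

*Proof.* Golden–Thompson and $\cosh x\le e^{x^2/2}$ give $\frac12\sum_\pm\operatorname{tr}e^{A_t(\pm1)}\le\operatorname{tr}e^{A_{t-1}}$. The function $\chi=\exp-f$ is convex, increasing and 1-Lipschitz. Hence
$$\tfrac12\sum_\pm\operatorname{tr}\chi(A_t(\pm1))\ge\operatorname{tr}\chi(A_t(0))\ge\operatorname{tr}\chi(A_{t-1})-\lambda^2\|H_t\|_{\rm F}^2.$$
Subtracting shows that $\frac12(\mathcal E_t(1)+\mathcal E_t(-1))\le\mathcal E_{t-1}$.

For $x\ge0$ we have $\sqrt{f(x)}=x\big(\int_0^1(1-u)e^{ux}du\big)^{1/2}$. The second factor is increasing and log-convex, so $\sqrt f$ is convex on $\mathbb R$. It follows that $\mu\mapsto(a+\sum_if(\mu_i))^{1/2}$ is convex and permutation invariant for every $a\ge0$. Such a function of the eigenvalues is convex in the matrix (Davis, 1957). Therefore $z\mapsto\sqrt{\mathcal E_t(z)}$ is convex.

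Let $a_t$ be defined as $b_t$, with a plus sign in the numerator. The first paragraph gives $a_t^2+b_t^2\le1$, and convexity gives
$$\sqrt{\mathcal E_t/\mathcal E_{t-1}}\le a_t+z_tb_t\le1-b_t^2/2+z_tb_t.$$
Thus $\log\mathcal E_T\le\log\mathcal E_0+\sum_t(2z_tb_t-b_t^2)$.

Let $\theta$ be the mean of the $k$ largest eigenvalues of $A_T$. Since $\sum_t\widetilde H_t^2\preceq I$, we have $\theta\ge\frac\lambda k\|\sum_tz_tH_t\|_{(k)}-\lambda^2/2$. Also $e^\theta\le2(1+f(\theta))\le2\mathcal E_T/k$, where the last step is Jensen's inequality. Combining these bounds proves the lemma. ∎

Our lower bounds use the classical halving adversary.

**Lemma A.5.** *We always have $\mathsf D_{\rm vec}\ge1$. If there are $2^T$ disjointly supported vectors of norm at least 1 whose sum has norm at most $a$, then $\mathsf D_{\rm vec}\ge\sqrt T/(3a)$.*

*Proof.* Let the $z_t$ be independent uniform signs, so that $\mathbb E\sum_tz_t\hat y_t=0$. A single round gives the first claim.

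For the second, index the vectors as $\xi_\omega$ with $\omega\in\{\pm1\}^T$. Let $x_t=\sum_\omega\omega_t\xi_\omega$, summed over those $\omega$ that agree with $z$ before time $t$. The coefficient of $\xi_z$ in $\sum_tz_tx_t$ is $T$, so $\mathbb E\,\mathrm{Reg}_T\ge T$.

Every coefficient in $\sum_t\epsilon_tx_t$ has absolute value at most $1+\max_{t'}|\sum_{t\le t'}\epsilon_tz_t|$. Doob's inequality gives $\mathrm{Rad}\le a(1+2\sqrt T)\le3a\sqrt T$ for every $z$. ∎

**Lemma A.6.** *For any absolute norm $\psi$ on $\mathbb R^L$, there is an explicit learner with regret at most $C\sqrt{\log(4L)}\,\psi(v)$. For a weighted $\ell_p$ norm, there is one with regret at most $C\sqrt p\,\psi(v)$. Each uses one norm evaluation and $O(L)$ other operations per round.*

*Proof.* Rescale the coordinates so that $\psi(e_i)=1$. Let $v(t)$ be the vector $v$ computed from $x_1,\dots,x_t$. Divide time into stages on which $\psi(v(t))\in(2^{j-1},2^j]$. The numbers $2^j$ sum to at most $4\psi(v)$. By the triangle inequality and rescaling, it suffices to obtain regret $C\lambda$ on the stage $j=0$. Here $\lambda^2=\log_2(4L)$ for a general norm and $\lambda^2=p$ for $\ell_p$.

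For $h\ge0$, let piece $(i,h)$ consist of the rounds of this stage with $v_i(t)\in(2^{-h-1},2^{-h}]$. Define its wealth by
$$\omega_{i,h}=\tfrac12\sum_\pm\prod_{t\in(i,h)}\big(1\pm z_t\tanh(\lambda2^hx_{t,i})\big).$$
We have $1+z\tanh u\ge e^{zu-u^2/2}$ for $|z|\le1$, and $\sum_{t\in(i,h)}4^hx_{t,i}^2\le1$. Therefore
$$\Big|\sum_{t\in(i,h)}z_tx_{t,i}\Big|\le2^{-h}\Big(\frac\lambda2+\frac{\log(2\omega_{i,h})}\lambda\Big).\tag{3}$$
Let $h_i$ be the smallest $h$ with a nonempty piece and $\gamma_i=2^{-h_i}$, or $\gamma_i=0$ if there is none. Then $\psi(\gamma)\le2$. Below, sums run over nonempty pieces.

We will choose weights with $\sum_{i,h}\pi_h\le1$ such that $\Omega=\sum_{i,h}\pi_h\omega_{i,h}$ satisfies
$$\psi\Big(\sum_tz_tx_t\Big)\le\lambda(18+8\Omega).\tag{4}$$
Each wealth starts at 1, and its increment is $z_t$ times a quantity known before $z_t$. Hence $\Omega\le1+\sum_tz_tg_t$ with $g_t$ known before $z_t$. Predicting $8\lambda g_t$ then gives regret at most $26\lambda$.

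**General norm.** Take $\pi_h=2^{-h-1}/L$. Then $\log(2\omega_{i,h})\le\lambda^2+h+\Omega$. We also have $h_i\gamma_i\le\gamma_i\log_2L+1/L$. Summing (3) over $h$ bounds coordinate $i$ by $5\lambda\gamma_i+2\gamma_i\Omega+2/L$, which gives (4).

**The $\ell_p$ norm.** Take $\pi_h=2^{-p(h+2)}$. These weights sum to at most $2\cdot4^{-p}\|\gamma\|_p^p\le1$. Let $\Omega_i=\sum_h\pi_h\omega_{i,h}$ and $\delta=h-h_i$. Then
$$\log(2\omega_{i,h})\le1+p\delta+p2^{-\delta}\omega_{i,h}^{1/p},\qquad2^{-h}\omega_{i,h}^{1/p}\le4\Omega_i^{1/p}.$$
Summing (3) over $h$ bounds coordinate $i$ by $\lambda(5\gamma_i+8\Omega_i^{1/p})$. Since $\Omega^{1/p}\le1+\Omega$, this gives (4). ∎

## B The Reduction

### B.1 Proof of Theorem 4.1

Lemma A.3 gives $\phi(s)\le\phi(\alpha)\le C\,\mathrm{Rad}$, so it remains to bound the regret.

Let $M=\sum_tz_tX_t$. For a bettor $c=(k,l,j,e)$, let $M_c=\sum_tz_tH_t^j$, summed over the rounds in which it is used, and put $b_{t,c}=0$ in the other rounds. Let $\mathcal C_k$ be the set of used bettors with first label $k$. Define
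$$u_k=\frac1k\sum_{c\in\mathcal C_k}\|M_c\|_{(k)},\qquad w_k=\sum_{c\in\mathcal C_k}\eta_j\sum_tb_{t,c}^2,\qquad\Lambda_k=\eta_{l_k(T)}.$$
By (1), $l_k(t)$ is nondecreasing in $t$ and nonincreasing in $k$.

**Step 1: each layer has bounded variance and low rank.** By Lemma A.2, both $\sum_tH_t^jH_t^{j\top}$ and $\sum_tH_t^{j\top}H_t^j$ are at most $4\eta_j^2I$. Fix $t$ and let $\bar\rho=\rho_j(t)+\rho_{j-1}(t)$. We claim that, for all scalars $a_{t'}$,
$$\operatorname{rank}\sum_{t'\le t}a_{t'}H_{t'}^j\le2\bar\rho,\qquad\sum_{t'\le t}\|H_{t'}^j\|_{\rm F}^2\le8\bar\rho\,\eta_j^2.\tag{5}$$
For $j=0$ this holds because $\bar\rho\ge d$. For $j\ge1$, let $\bar P$ project onto the intersection of the ranges of $P(t)$ at levels $j$ and $j-1$, and define $\bar Q$ likewise. Both have corank at most $\bar\rho$. Lemma A.2 gives $\bar PH_{t'}^j\bar Q=0$, so
$$H_{t'}^j=(I-\bar P)H_{t'}^j+\bar PH_{t'}^j(I-\bar Q).$$
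This gives the rank bound. The two terms are orthogonal, so the variance bounds give the second part of (5).

Whenever bettor $(k,l,j,e)$ is used, (1) gives $\bar\rho\le2kN^{2(l-j+1)}$. Hence every bettor satisfies the hypotheses of Lemma A.4 throughout the run.

**Step 2: majorization.** We have $\rho_j(t)=0$ for $j=l_1(t)$, so $Y_t^{l_1(t)}=X_t$ by Lemma A.2. For every $K\in\mathcal K$, telescoping gives
$$X_t=\sum_{k\in\mathcal K,\,k<K}\ \sum_{l_{2k}(t)<j\le l_k(t)}H_t^j+\sum_{0\le j\le l_K(t)}H_t^j.$$
Multiplying by $z_t$ and summing,
$$M=\sum_{k\in\mathcal K,\,k<K}\ \sum_{c\in\mathcal C_k,\,e=1}M_c+\sum_{c\in\mathcal C_K}M_c.$$
If $c\in\mathcal C_k$ has $e=1$, then $j-1\ge l_{2k}(t)$ in its last round $t$. So $\bar\rho<4k$ by (1), and $\operatorname{rank}M_c\le8k$ by (5). Hence $\|M_c\|_*\le8\|M_c\|_{(k)}$. Since $|\mathcal B_k|\ge k/2$,
$$\|M\|_{(K)}\le8\sum_{k\in\mathcal K,\,k\le K}ku_k\le16\sum_{i\le K}(\iota u)_i.$$
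For any $r\le d$, the largest $K\in\mathcal K$ with $K\le r$ satisfies $\|M\|_{(r)}\le2\|M\|_{(K)}$. Thus $\sigma(M)$ is weakly majorized by $32\,\iota u$, and Ky Fan dominance gives
$$\|M\|_\phi\le32\,\psi(u).\tag{6}$$

**Step 3: applying the vector learner.** Since $\lambda^2\ge\log_2N\ge1$, Lemma A.4 gives, for each bettor,
$$\frac{\lambda}{2\eta_jk}\|M_c\|_{(k)}+\sum_tb_{t,c}^2\le2\sum_tz_tb_{t,c}+5\lambda^2(l-j+1).$$
Summing geometric series over $e\in\{0,1\}$ and $j\le l\le l_k(T)$ yields
$$\sum_{c\in\mathcal C_k}\eta_j\le8\Lambda_k,\qquad\sum_{c\in\mathcal C_k}\eta_j(l-j+1)\le16\Lambda_k.$$
Multiplying the bettor's inequality by $\eta_j$ and summing over $\mathcal C_k$, we obtain
$$\frac\lambda2u_k+w_k\le2\sum_tz_tx_{t,k}+80\lambda^2\Lambda_k.\tag{7}$$
Let $v_k=(\sum_tx_{t,k}^2)^{1/2}$. Minkowski's inequality and $2\beta\sqrt a\le a/2+2\lambda^2$ give
$$2\beta v_k\le\sum_{c\in\mathcal C_k}2\beta\eta_j\Big(\sum_tb_{t,c}^2\Big)^{1/2}\le\frac12w_k+16\lambda^2\Lambda_k.\tag{8}$$
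Apply $\psi$ to (7), and then use Assumption 3.4 and (8):
$$\psi\Big(\frac\lambda2u+w\Big)\le2\sum_tz_t\hat a_t+\frac12\psi(w)+96\lambda^2\psi(\Lambda).$$
By monotonicity, the left side is at least $\frac\lambda4\psi(u)+\frac12\psi(w)$. The terms in $w$ cancel. With (6) and $\hat y_t=256\hat a_t/\lambda$, this gives
$$\mathrm{Reg}_T\le C\lambda\,\psi(\Lambda).\tag{9}$$

**Step 4: bounding the thresholds.** Define $\Lambda_i=\eta_{l_i(T)}$ for every $i\le d$. This sequence is nonincreasing, so $\psi(\Lambda)\le\phi(\Lambda_1,\dots,\Lambda_d)$. Let $\bar\alpha_i=\alpha_i+\eta_0$ for $i\le d$, and $\bar\alpha_i=0$ for $i>d$.

Put $l=l_i(T)$. If $l=0$, then $\Lambda_i\le\bar\alpha_i$. Otherwise (1) fails for $l-1$, so some $j\ge-1$ has $\rho_j(T)\ge iN^{2h}$ with $h=\max\{l-1-j,0\}$. Then $\Lambda_i\le2^{h+1}\eta_j\le2^{h+1}\bar\alpha_{iN^{2h}}$. In both cases,
$$\Lambda_i\le\sum_{h\ge0}2^{h+1}\bar\alpha_{iN^{2h}}.$$
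Applying Definition 3.3 to the $h$-th term $2h$ times gives
$$\psi(\Lambda)\le\sum_{h\ge0}2^{h+1}4^{-h}\phi(\bar\alpha)=4\phi(\bar\alpha).$$
Finally, $\phi(\eta_0\mathbf 1)\le\|X_1\|_{\rm op}\phi(e_1)\le s_1\phi(e_1)\le\phi(s)$. Lemma A.3 now gives $\phi(\bar\alpha)\le C\phi(s)$, and (9) completes the proof. ∎

## C Best Multiples

We begin with Theorem 4.3, whose lower bound is used for Theorem 4.2.

### C.1 Proof of Theorem 4.3

The upper bound is Theorem 4.1 with the first learner of Lemma A.6 and $L=|\mathcal K|$. Restricting to diagonal matrices gives $\mathsf D_{\rm vec}\le\mathsf D_{\rm mat}$.

For the lower bound, the case $N=2$ follows from $\mathsf D_{\rm vec}\ge1$. If $N\ge3$, then by minimality some nonincreasing $x\ge0$ has
$$\phi(x_{N-1},x_{2(N-1)},\dots)>\phi(x)/2.$$
Restrict $x$ to each of the $N-1$ residue classes modulo $N-1$. These restrictions are disjointly supported and sum to $x$. After rearrangement, each dominates the vector above, so each has norm greater than $\phi(x)/2$. Lemma A.5 with $a=2$ and $T=\lfloor\log_2(N-1)\rfloor\ge\frac12\log_2N$ proves the claim. ∎

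### C.2 Proof of Theorem 4.2

Diagonal instances have $\phi(s)\le\phi(v)$, so $\mathsf S_{\rm vec}\le\mathsf S_{\rm mat}$. By Theorem 4.3, $\sqrt{\log N}\le9\mathsf D_{\rm vec}\le9\sqrt2\,\mathsf S_{\rm vec}$. Theorem 4.1 with $\beta=2\mathsf S_{\rm vec}$ therefore bounds both $\mathsf S_{\rm mat}$ and $\mathsf D_{\rm mat}$ by $C\mathsf S_{\rm vec}$.

To obtain $\mathsf S_{\rm vec}\le C\mathsf D_{\rm vec}^2$, it suffices to show that $\mathrm{Rad}\le C\mathsf D_{\rm vec}\phi(v)$ for vector instances. This is a quantitative form of Maurey's Khintchine inequality for lattices (Lindenstrauss and Tzafriri, 1979). We include a proof.

Let $q=\lceil37\mathsf D_{\rm vec}^2\rceil$. By Lemma A.5, among any $2^q$ disjointly supported vectors, one has at most half the norm of their sum. By repeated grouping, among any $2^{qh}$ such vectors, one has at most $2^{-h}$ times the norm of their sum. Hence the $i$-th largest norm among disjoint restrictions of $v$ is at most $2i^{-1/q}\phi(v)$. The average norm of $J$ such restrictions is then at most $4J^{-1/q}\phi(v)$.

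Let $Z=\sum_t\epsilon_tx_t$ and $\Gamma_u=\{i:|Z_i|>uv_i\}$. By Hoeffding's inequality, each $i$ lies in $\Gamma_u$ with probability at most $\delta=2e^{-u^2/2}$.

If $\delta\le1/2$, take $J=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ independent copies of $\Gamma_u$, and delete from each copy the points that lie in another. Conditionally on one copy, each of its points survives with probability at least $1/2$. Jensen's inequality and the previous paragraph give
$$\mathbb E\,\phi(v\mathbf 1_{\Gamma_u})\le8J^{-1/q}\phi(v)\le16e^{-u^2/(2q)}\phi(v).$$
The final bound is trivial if $\delta>1/2$. Since $|Z|=\int_0^\infty v\mathbf 1_{\Gamma_u}du$, integration gives $\mathrm{Rad}\le C\sqrt q\,\phi(v)$. ∎

### C.3 Proof of Corollary 4.4

**Schatten and Ky Fan norms.** For nonincreasing $x\ge0$ and any positive integer $N'$,
$$\sum_ix_{iN'}^p\le\frac1{N'}\sum_{i\le d}x_i^p\le\frac d{N'r}\sum_{i\le r}x_i^p.$$
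Hence $N\le\min\{\lceil2^pd/r\rceil,d+1\}$. Testing Definition 3.3 on $x=\mathbf 1$ gives $\lfloor d/N\rfloor\le2^{-p}r$, so either $N>d$ or $N\ge2^{p-1}d/r$. Since $N\ge2$, we conclude that
$$\log N\asymp\min\{p+\log(d/r),\log d\}.$$
Theorem 4.3 gives the lower bound and the upper bound $C\sqrt{\log d}$.

For the remaining upper bound, split $\mathcal K$ into the coordinates $k\le r$ and $k>r$. On the first group, $\psi$ is a weighted $\ell_p$ norm. The second group has at most $1+\log_2(d/r)$ coordinates. Run the corresponding learner of Lemma A.6 on each group and add the predictions. By the triangle inequality, Assumption 3.4 holds with $\beta\le C\sqrt{p+\log(d/r)}$, and Theorem 4.1 applies.

**Weak Schatten norm.** For nonincreasing $x\ge0$,
$$\sum_{i\le k}x_{4i}\le\frac14\sum_{i\le4k}x_i\le\frac12\sqrt k\,\phi(x).$$
Thus $N\le4$, and Theorem 4.3 gives the upper bound.

The vectors $|\mathcal B_k|^{-1/2}\mathbf 1_{\mathcal B_k}$ for $k\in\mathcal K$ are disjointly supported and have norm 1. The $i$-th entry of their sum is at most $\sqrt{2/i}$, so the sum has norm at most $2\sqrt2$. Lemma A.5 with $T=\lfloor\log_2|\mathcal K|\rfloor$ gives the lower bound. ∎
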